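\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!55!black,urlcolor=blue!55!black,citecolor=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\Pis}{\Pi^{\mathrm{sym}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Optimal Generalization Bounds for Uniformly Stable Algorithms\\ at Every Training Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
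Uniform stability bounds the population risk $R$ of a learning algorithm in terms of its training error $\Remp$. Nguyen-Cung and Nguyen \cite{nn2026a} removed a factor $\log n$ from the stability term of this bound, and the resulting term $\gamma\log(1/\delta)$ has since been shown to be sharp in the worst case. We show that it can be improved when the observed training error is small, and we determine how far. Let the loss take values in $[0,1]$, and let $t=b-a\ge4\max\{\gamma,1/n\}$. We prove that the largest probability with which a $\gamma$-uniformly stable algorithm can have $\Remp\le a$ and $R\ge b$ lies between $ce^{-C\Psi}$ and $Ce^{-c\Psi}$, where $c,C>0$ are universal and
\[
\Psi=\min\left\{n\kl(a\|b),\ \frac t\gamma\log\left(e+\frac t{1-b}+\min\left\{\frac ta,\frac{n\gamma}t\right\}\right)\right\}.
\]
In particular, at zero training error the optimal stability term is $\gamma+\gamma p/\log(e+n/p)$, with $p\asymp\log(1/\delta)$. The logarithm of the sample size thus returns, in the denominator. For symmetric algorithms we also find the exact exponent: if $b$ and $\gamma$ are fixed and $b/\gamma$ is not an integer, the extremal probability has order $(a+1/n)^{\lfloor b/\gamma\rfloor}$. The lower bounds come from an explicit algorithm, and we match them by a leave-$k$-out argument.
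\end{abstract}

\section{Introduction}\label{sec:introduction}

A generalization bound turns the training error of an algorithm, which is observed, into a guarantee on its population risk, which is not. Suppose that a deterministic algorithm $A$ receives a sample $S=(Z_1,\ldots,Z_n)\sim P^n$ and returns a predictor $A_S$. For a loss $0\le\ell\le L$, the two quantities are
\[
R=\E_{Z\sim P}\,\ell(A_S,Z),\qquad \Remp=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).
\]
We call $A$ $\gamma$-uniformly stable if replacing one entry of the sample moves $\ell(A_S,z)$ by at most $\gamma$, for every sample and every $z$. The upper bounds below hold with probability at least $1-\delta$, and we abbreviate $p=\log(e^2/\delta)$.

Bousquet and Elisseeff \cite{be2002} bounded $\abs{R-\Remp}$ by a sampling term of order $L\sqrt{p/n}$ and a stability term of order $\gamma\sqrt{np}$. The stability term was reduced by Feldman and Vondr\'ak \cite{fv2018,fv2019}, and then brought to $\gamma p\log n$ by Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020}. Nguyen-Cung and Nguyen \cite{nn2026a} eliminated the last factor $\log n$ and obtained
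\begin{equation}\label{eq:intro-logfree}
\abs{R-\Remp}\lesssim\gamma p+L\sqrt{\frac pn}.
\end{equation}
As a function of $n,\gamma,L$, and $p$, this is best possible until it exceeds the trivial bound $L$. Liu and Lu \cite{liulu2020} gave a matching example at constant confidence. Dewasurendra \cite{dew2026} constructed a problem attaining $\min\{L,\gamma p+L\sqrt{p/n}\}$ for all $p\le cn$, and Nguyen-Cung and Nguyen \cite[Proposition~4]{nn2026b} gave one for all $p\ge1$.

A bound may also use the value of $\Remp$. Motivated by algorithms that fit their data almost perfectly, Klochkov and Zhivotovskiy \cite[Theorem~1.2]{kz2021} proved that, for each $\eta>0$,
\[
R\le(1+\eta)\Remp+C\left(1+\frac1\eta\right)\left(\gamma\log n+\frac Ln\right)p.
\]
The strongest result of this kind that we know of is the variance bound of \cite{nn2026b}, which implies
\begin{equation}\label{eq:intro-variance}
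R-\Remp\lesssim\gamma p+\sqrt{\frac{L\Remp\,p}n}+\frac{Lp}n.
\end{equation}
In these results a small training error improves the sampling term, while the stability term stays of order at least $\gamma p$. The lower bounds above do not prescribe the training error. They leave open whether \eqref{eq:intro-variance} is optimal, even on the event $\Remp=0$.

\paragraph{Our contribution.}
We determine the worst-case joint tail of $(\Remp,R)$, with universal constants in the exponent (Theorem~\ref{thm:main}). In confidence form, the answer is
\begin{equation}\label{eq:intro-main}
R-\Remp\lesssim\gamma+\frac{\gamma p}{\log\left(e+\min\left\{\dfrac{\gamma p}{\Remp},\dfrac np\right\}\right)}+\sqrt{\frac{L\Remp\,p}n}+\frac{Lp}n.
\end{equation}
For every $n$, every $\gamma$, every $\delta$ below a universal constant, and every level of the training error in $[0,L/2]$, we give an algorithm showing that \eqref{eq:intro-main}, truncated at $L$, is optimal up to a universal factor (Corollary~\ref{cor:confidence}). Thus, for $1\ll p\ll n$, the stability term $\gamma p$ of \eqref{eq:intro-logfree} is needed only when the training error is itself at least of order $\gamma p$. For example, take $\Remp=0$ and $\delta=n^{-10}$. The stability term has order $\gamma\log^2n$ in \cite{bkz2020,kz2021} and $\gamma\log n$ in \cite{nn2026a,nn2026b}. Its true order is $\gamma$.

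For symmetric algorithms, which form the original setting of \cite{be2002}, our upper and lower bounds have exactly the same exponent (Theorem~\ref{thm:exact}). Let $L=1$, and fix $\gamma>0$ and $b\in(0,1)$ such that $b/\gamma$ is not an integer. The supremum over all symmetric $\gamma$-uniformly stable algorithms, losses, and distributions satisfies
\[
\sup\,\Pp\{\Remp=0,\ R\ge b\}\asymp_{b,\gamma}n^{-\lfloor b/\gamma\rfloor}.
\]
Each additional $\gamma$ of risk therefore costs exactly one power of $n$. The bound that \eqref{eq:intro-variance} gives for this probability does not tend to zero with $n$.

\paragraph{Proof outline.}
For the lower bound, an observation consists of many independent biased bits. The algorithm counts the ones in each coordinate and raises the loss along any coordinate whose count falls below a threshold. Generating the stability term from the overshoot of a count is also the mechanism of \cite[Proposition~4]{nn2026b}. We choose the bias and the threshold so as to prescribe both risks, and the probability of overfitting becomes a ratio of two binomial tails.

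For the upper bound, we form all the samples obtained by leaving $k$ points out of one common pool. Their loss functions are uniformly close. If one of them has small training error, then each of them, after a downward shift, has small total loss on the entire pool. This gives a deterministic bound on a sum whose expectation involves the $k$th power of the population risk. Moments of the risk have been studied through $k$ additional points before, for sample compression by Zhivotovskiy \cite{zhiv2017} and for private prediction by Dwork and Feldman \cite{df2018}. A dual argument handles risks close to $L$. In the remaining range, the variance bound that follows from \cite{nn2026a} already has the right order.

\section{Notations and Preliminaries}\label{sec:preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$, with the conventions $x^0=1$ and $x/0=\infty$ for $x>0$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants, unless a subscript shows a dependence. Logarithms are natural.

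Until Section~\ref{sec:confidence} we take $L=1$. An algorithm matters only through the function $f_s(z)=\ell(A_s,z)$, which we assume to be jointly measurable. Accordingly, for $\gamma>0$, a \emph{$\gamma$-stable family} is a measurable function $(s,z)\mapsto f_s(z)\in[0,1]$ on $\mathcal Z^n\times\mathcal Z$ such that $\norm{f_s-f_{s'}}_\infty\le\gamma$ whenever $s$ and $s'$ differ in one entry. Every such family comes from a learning problem: use $f_s$ as the predictor, with labels equal to zero and the absolute loss. The family is \emph{symmetric} if $f_s$ does not depend on the order of the entries of $s$.

We put $Pf=\int f\,\mathrm dP$, so that $R=Pf_S$ and $\Remp=\frac1n\sum_if_S(Z_i)$. For $0\le a<b<1$, define
\[
\Pi_{n,\gamma}(a,b)=\sup\,\Pp\{\Remp\le a,\ R\ge b\},
\]
where the supremum runs over all probability spaces $(\mathcal Z,P)$ and all $\gamma$-stable families. The same supremum over symmetric families is denoted by $\Pis_{n,\gamma}(a,b)$. Since $1-f$ is stable whenever $f$ is, these quantities also describe deviations in the opposite direction.

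The sampling part of our bounds involves the binary relative entropy
\[
\kl(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]
We need two standard facts about it. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:kl}
Let $0\le a<b<1$ and $t=b-a$. Then $\frac12K(a,b)\le\kl(a\|b)\le K(a,b)$, where
\[
K(a,b)=\frac{t^2}b+t\log\left(1+\frac t{1-b}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:binomial}
Let $0\le a<b<1$ and $a'=\lfloor na\rfloor/n$. For the family $f_s(z)=z$ with $P=\operatorname{Bernoulli}(b)$,
\[
\Pp\{\Remp\le a,\ R\ge b\}\ge\tfrac14\exp\bigl(-2n\kl(a'\|b)\bigr).
\]
\end{lemma}

We also use \cite[Theorem~1]{nn2026a} in the following form. Let $h_1,\ldots,h_n$ be functions of independent variables $Z_1,\ldots,Z_n$, and write $Z_{-i}=(Z_j)_{j\ne i}$. Suppose that $\E[h_i\mid Z_i]=\E[h_i\mid Z_{-i}]=0$ and that, for $j\ne i$, changing $Z_j$ moves $h_i$ by at most $\beta$. Then
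\begin{equation}\label{eq:nn}
\norm{\sum_{i=1}^nh_i}_{L_p}\le16pn\beta\qquad(p\ge2).
\end{equation}
The next lemma is a version of the variance bound of \cite{nn2026b}. We derive it from \eqref{eq:nn} for completeness.

\begin{lemma}\label{lem:variance}
For every $\gamma$-stable family and every $p\ge2$, with probability at least $1-3e^{-p}$,
\[
R-\Remp\le180\gamma p+\sqrt{\frac{8p}n\min\{\Remp,1-R\}}+\frac{4p}n.
\]
\end{lemma}

\section{Main Result}\label{sec:main}

Given $n\ge1$, $\gamma>0$, and $0\le a<b<1$, set
\begin{equation}\label{eq:parameters}
t=b-a,\qquad X=\frac t{1-b},\qquad\Theta=\min\left\{\frac ta,\frac{n\gamma}t\right\},\qquad\Lambda=\log(e+X+\Theta).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $t\ge4\max\{\gamma,1/n\}$, and let $\Psi=\min\{n\kl(a\|b),\ t\Lambda/\gamma\}$. Then
\[
ce^{-C\Psi}\le\Pis_{n,\gamma}(a,b)\le\Pi_{n,\gamma}(a,b)\le Ce^{-c\Psi}.
\]
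\end{theorem}

Some lower bound on $t/\gamma$ is necessary. If $t\le\gamma$ and $P$ is uniform on $[0,1]$, the loss equal to $a$ on the sample and to $b$ elsewhere is $\gamma$-stable, and so $\Pis_{n,\gamma}(a,b)=1$.

When the training error is small, we can identify the constant in the exponent.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(i)] Fix $\gamma>0$ and $b\in(0,1)$ such that $b/\gamma$ is not an integer. Uniformly over $n\ge1$ and $0\le a<b$,
\[
\Pis_{n,\gamma}(a,b)\asymp_{b,\gamma}\left(a+\frac1n\right)^{\lfloor b/\gamma\rfloor}.
\]
\item[(ii)] Let $\vartheta=\min\{b/a,\,n\gamma/b\}$. Along any sequence of parameters with $b\le1/2$, $b/\gamma\to\infty$, $\vartheta\to\infty$, and $\log\vartheta=o(n\gamma)$,
\[
\log\frac1{\Pis_{n,\gamma}(a,b)}=(1+o(1))\,\frac b\gamma\log\vartheta.
\]
\end{enumerate}
\end{theorem}

The condition $\log\vartheta=o(n\gamma)$ says that this exponent is of smaller order than the sampling exponent $n\kl(a\|b)\asymp nb$.

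\subsection{A Stable Algorithm with Prescribed Training Error}\label{subsec:example}

The following construction provides every lower bound in which $\gamma$ appears. On the event of interest, its loss takes only two values $u_0$ and $u_1$, which we leave free.

\begin{proposition}\label{prop:example}
Let $0\le u_0\le a<b<u_1\le1$, and set
\[
h=u_1-u_0,\qquad k=\left\lceil\frac h\gamma\right\rceil-1,\qquad r=\left\lfloor\frac{n(a-u_0)}h\right\rfloor,\qquad\omega=\frac{b-u_0}{u_1-b}.
\]
There is a symmetric $\gamma$-stable family on a finite probability space for which $\mu=\Pp\{\Remp\le a,\ R\ge b\}$ satisfies
\begin{equation}\label{eq:example-product}
\mu\ge\frac1e\prod_{j=1}^k\left(1+\frac{n\omega}{r+j}\right)^{-1}.
\end{equation}
Consequently,
\begin{equation}\label{eq:example-log}
\log\frac1\mu\le1+\frac h\gamma\log\left[\frac{eh}{u_1-b}\left(1+\min\left\{\frac h{a-u_0},\frac{n\gamma}h\right\}\right)\right].
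\end{equation}
\end{proposition}

\begin{proof}
Let $\pi=(b-u_0)/h\in(0,1)$, so that $\pi/(1-\pi)=\omega$. Let $F$ be the distribution function of $\operatorname{Bin}(n,\pi)$, and put
\[
q=F(r+k),\qquad d=\lfloor1/q\rfloor\ge1.
\]
We take $\mathcal Z=\{0,1\}^d$ and $P=\operatorname{Bernoulli}(\pi)^{\otimes d}$. For a sample $s$ and $j\in[d]$, let $N_j(s)$ be the number of entries of $s$ whose $j$th bit is one. Define
\begin{equation}\label{eq:algorithm}
f_s(z)=u_0+\min\left\{h,\ \gamma\max_{j\in[d]}z_j\bigl(r+k+1-N_j(s)\bigr)_+\right\}.
\end{equation}
This family is symmetric and takes values in $[u_0,u_1]$. Replacing one entry of $s$ changes every $N_j$ by at most one, so the family is $\gamma$-stable.

Consider the disjoint events
\[
B_j=\{N_j\le r,\ \text{and } N_m\ge r+k+1\text{ for all }m\ne j\},\qquad j\in[d].
\]
On $B_j$, only the $j$th term of the maximum in \eqref{eq:algorithm} can be nonzero, and $\gamma(r+k+1-N_j)\ge\gamma(k+1)\ge h$. Hence $f_S(z)=u_0+hz_j$ for all $z$, which gives
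\[
\Remp=u_0+\frac{hN_j}n\le a,\qquad R=u_0+h\pi=b.
\]
The counts $N_1,\ldots,N_d$ are independent, and each has distribution function $F$. Therefore
\[
\mu\ge dF(r)(1-q)^{d-1}=dq(1-q)^{d-1}\,\frac{F(r)}{F(r+k)}.
\]
The function $x\mapsto dx(1-x)^{d-1}$ increases on $[0,1/d]$, and $1/(d+1)<q\le1/d$. Thus $dq(1-q)^{d-1}\ge(d/(d+1))^d\ge1/e$. Moreover, for $1\le m\le n$,
\[
\frac{F(m)}{F(m-1)}\le1+\frac{\Pp\{N_1=m\}}{\Pp\{N_1=m-1\}}=1+\frac{(n-m+1)\omega}m\le1+\frac{n\omega}m,
\]
and the ratio equals one for $m>n$. Multiplying over $m=r+1,\ldots,r+k$ proves \eqref{eq:example-product}.

For \eqref{eq:example-log}, we may assume $k\ge1$. We use $1+\omega x\le(1+\omega)(1+x)$, where $1+\omega=h/(u_1-b)$, together with $k\le h/\gamma$. It remains to bound $Q=\prod_{j=1}^k(1+n/(r+j))$. Since $r+1>n(a-u_0)/h$, we have $Q\le(1+h/(a-u_0))^{h/\gamma}$. Since $r\ge0$ and $x\mapsto x\log(e(1+n/x))$ is increasing, we also have
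\[
Q\le\binom{n+k}k\le\left(e\left(1+\frac nk\right)\right)^k\le\left(e\left(1+\frac{n\gamma}h\right)\right)^{h/\gamma}.
\]
The smaller of these two estimates gives \eqref{eq:example-log}.
\end{proof}

Our default choice of levels is $u_0=(a-t)_+$ and $u_1=\min\{1,b+t\}$. In the notation of \eqref{eq:parameters}, it satisfies
\[
t\le h\le3t,\qquad\frac h{u_1-b}\le3\max\{1,X\},\qquad\min\left\{\frac h{a-u_0},\frac{n\gamma}h\right\}\le3\max\{1,\Theta\}.
\]
The logarithm on the right of \eqref{eq:example-log} is then at most $\log(12e)+2\Lambda\le6\Lambda$. Hence, for all $0\le a<b<1$,
\begin{equation}\label{eq:example-default}
\Pis_{n,\gamma}(a,b)\ge\exp\left(-1-\frac{18t\Lambda}\gamma\right).
\end{equation}

\subsection{A Leave-\texorpdfstring{$k$}{k}-Out Estimate for Small Training Error}\label{subsec:leave}

We next show that the example cannot be improved when $a$ is small. In this subsection, $\kappa=2$ for a general family, and we may take $\kappa=1$ if the family is symmetric.

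\begin{proposition}\label{prop:leave}
Let $f$ be a $\gamma$-stable family with $f\le h$. For all $a\ge0$, $\rho>0$, and integers $0\le k\le n/2$,
\[
\Pp\bigl\{\Remp\le a,\ P(f_S-\kappa k\gamma)_+\ge\rho\bigr\}\le\left(\frac{\kappa(a+kh/n)}\rho\right)^k.
\]
\end{proposition}

\begin{proof}
Assume $k\ge1$, and let $B\subseteq\mathcal Z^n$ be the event in question. We draw an i.i.d.\ pool $Y_1,\ldots,Y_m$ from $P$ and associate a sample $S_I$ with each $I\subseteq[m]$ of size $k$. If $\kappa=1$, we take $m=n+k$ and obtain $S_I$ by deleting the entries indexed by $I$. If $\kappa=2$, we take $m=n$, draw an independent copy $Y'_1,\ldots,Y'_n$ of the pool, and obtain $S_I$ by replacing $Y_i$ with $Y'_i$ for $i\in I$. In both cases:
\begin{enumerate}
\item[(a)] $S_I$ has law $P^n$ and is independent of $(Y_i)_{i\in I}$;
\item[(b)] $\norm{f_{S_I}-f_{S_J}}_\infty\le\kappa k\gamma$ for all $I$ and $J$;
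\item[(c)] the points $Y_i$, $i\notin I$, form a subsample of $S_I$.
\end{enumerate}
Property (b) holds because $S_I$ and $S_J$ differ in at most $k$ entries after reordering when $\kappa=1$, and differ only on $I\cup J$ when $\kappa=2$.

Consider
\[
W=\sum_{\abs I=k}\mathbf 1\{S_I\in B\}\prod_{i\in I}\bigl(f_{S_I}(Y_i)-\kappa k\gamma\bigr)_+.
\]
By (a), the conditional expectation of the product given $S_I$ is $\bigl(P(f_{S_I}-\kappa k\gamma)_+\bigr)^k$. Therefore
\begin{equation}\label{eq:W-lower}
\E W\ge\binom mk\rho^k\,\Pp(B)\ge\frac{(n/\kappa)^k}{k!}\rho^k\,\Pp(B).
\end{equation}

We now bound $W$ pointwise. If no $S_I$ belongs to $B$, then $W=0$. Otherwise, fix one set $J$ with $S_J\in B$. By (b) and the nonnegativity of $f$, we have $(f_{S_I}-\kappa k\gamma)_+\le f_{S_J}$ for every $I$. By (c), the sum of $f_{S_J}(Y_i)$ over $i\notin J$ is at most $na$, and each of the remaining $k$ terms is at most $h$. It follows that
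\begin{equation}\label{eq:W-upper}
W\le\sum_{\abs I=k}\prod_{i\in I}f_{S_J}(Y_i)\le\frac1{k!}\left(\sum_{i=1}^mf_{S_J}(Y_i)\right)^k\le\frac{(na+kh)^k}{k!}.
\end{equation}
Comparing \eqref{eq:W-lower} with \eqref{eq:W-upper} proves the claim.
\end{proof}

With $h=1$, the term $kh/n$ is too large to match the example when $b$ is small. To correct this, we split the loss at a level $h$. The lower part has a smaller range, and the upper part tolerates a larger $k$.

More precisely, let $h,\rho_1,\rho_2>0$, and let $0\le k_1,k_2\le n/2$ be integers with $\kappa k_2\gamma\le h$. Suppose that $R\ge\kappa k_1\gamma+\rho_1+\rho_2$. Since $f=\min\{f,h\}+(f-h)_+$, at least one of the inequalities
\[
P\bigl(\min\{f_S,h\}-\kappa k_1\gamma\bigr)_+\ge\rho_1,\qquad P(f_S-\kappa k_2\gamma)_+\ge\rho_2
\]
holds. Truncation preserves stability and symmetry, and it does not increase the training error. Applying Proposition~\ref{prop:leave} to $\min\{f,h\}$ and to $f$ therefore gives
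\begin{equation}\label{eq:split}
\Pp\{\Remp\le a,\ R\ge\kappa k_1\gamma+\rho_1+\rho_2\}\le\left(\frac{\kappa(a+k_1h/n)}{\rho_1}\right)^{k_1}+\left(\frac{\kappa(a+k_2/n)}{\rho_2}\right)^{k_2}.
\end{equation}

\begin{proposition}\label{prop:small}
Let $a\ge0$ and $t\ge4\gamma$, and suppose that $\Theta=\min\{t/a,n\gamma/t\}\ge256$. Then every $\gamma$-stable family satisfies
\[
\Pp\{\Remp\le a,\ R\ge t\}\le4\exp\left(-\frac1{32}\min\left\{nt,\ \frac t\gamma\log\Theta\right\}\right).
\]
\end{proposition}

\begin{proof}
We may assume $t\le1$, since otherwise the event is empty. Apply \eqref{eq:split} with $\kappa=2$ and
\[
h=t\sqrt\Theta,\qquad\rho_1=\rho_2=\frac t4,\qquad k_1=\left\lfloor\frac t{4\gamma}\right\rfloor,\qquad k_2=\left\lfloor\min\left\{\frac h{2\gamma},\frac{nt}{32}\right\}\right\rfloor.
\]
We have $2k_1\gamma+\rho_1+\rho_2\le t$, $k_2\le n/2$, and $t/(8\gamma)\le k_1\le n/(4\Theta)$. The base of the first power in \eqref{eq:split} is at most
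\[
\frac8\Theta+\frac2{\sqrt\Theta}\le\frac4{\sqrt\Theta}\le\Theta^{-1/4},
\]
and the base of the second is at most $8/\Theta+1/4\le1/e$. The probability is therefore at most
\[
\exp\left(-\frac t{32\gamma}\log\Theta\right)+\exp\left(1-\min\left\{\frac{t\sqrt\Theta}{2\gamma},\frac{nt}{32}\right\}\right).
\]
The claim follows from $\sqrt\Theta\ge\log\Theta$ and $1+e\le4$.
\end{proof}

\subsection{A Resampling Estimate for Large Population Risk}\label{subsec:resample}

The term $X$ in \eqref{eq:parameters} comes from a dual argument, in which we fix $k$ positions of the sample and integrate over their values.

\begin{proposition}\label{prop:resample}
Let $0\le a<b<1$, and let $k\ge1$ be an integer with $k\gamma+k/n<1-a$. Then
\[
\Pi_{n,\gamma}(a,b)\le\left(\frac{1-b}{1-a-k\gamma-k/n}\right)^k.
\]
\end{proposition}

\begin{proof}
Let $B=\{\Remp\le a,\ R\ge b\}$ and $x_i=(1-f_S(Z_i)-k\gamma)_+\in[0,1]$. On $B$ we have $\sum_ix_i\ge n(1-a-k\gamma)$. Summing over one index at a time, and losing at most $k$ from each sum, we obtain on $B$
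\begin{equation}\label{eq:tuples}
\sum_{i_1,\ldots,i_k\text{ distinct}}x_{i_1}\cdots x_{i_k}\ge n^k\left(1-a-k\gamma-\frac kn\right)^k.
\end{equation}

Now fix $I\subseteq[n]$ of size $k$, and fix the values of $Z_j$ for $j\notin I$. If no sample in $B$ has these values, then $\mathbf 1_B=0$ for every choice of $(Z_i)_{i\in I}$. Otherwise, let $s^\star\in B$ be one such sample. Whatever the values of $(Z_i)_{i\in I}$, the samples $S$ and $s^\star$ differ in at most $k$ entries, so that $x_i\le1-f_{s^\star}(Z_i)$. The integral of $\mathbf 1_B\prod_{i\in I}x_i$ over $(Z_i)_{i\in I}$ is then at most $(1-Pf_{s^\star})^k\le(1-b)^k$. By Fubini's theorem,
\[
\E\left[\mathbf 1_B\prod_{i\in I}x_i\right]\le(1-b)^k.
\]
The sum in \eqref{eq:tuples} has at most $n^k$ terms. Multiplying it by $\mathbf 1_B$ and taking expectations finishes the proof.
\end{proof}

\subsection{Matching the Upper and Lower Bounds}\label{subsec:matching}

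\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the lower bound. Let $a'=\lfloor na\rfloor/n$. Since $t\ge1/n$, we have $b-a'\le2t$, and hence $K(a',b)\le4K(a,b)$. Lemmas~\ref{lem:kl} and~\ref{lem:binomial} give
\[
\Pis_{n,\gamma}(a,b)\ge\tfrac14\exp\bigl(-16n\kl(a\|b)\bigr).
\]
Together with \eqref{eq:example-default}, this shows that $\Pis_{n,\gamma}(a,b)\ge\frac14e^{-18\Psi}$.

For the upper bound, we distinguish three cases. In each of them we use Lemma~\ref{lem:kl} to bound $\kl(a\|b)$.

\emph{Case 1: $\max\{X,\Theta\}\le256$.} Let $w=\min\{b,1-a\}\ge t$. We have $\Lambda\lesssim1$ and
\[
\log(1+X)\le X=\frac{(1+X)t}{1-a}\le\frac{257t}w.
\]
Hence $\Psi\lesssim p$, where $p=10^{-3}\min\{nt^2/w,\ t/\gamma\}$. On the event $\{\Remp\le a,\ R\ge b\}$, we have $R-\Remp\ge t$ and $\min\{\Remp,1-R\}\le w$, whereas
\[
180\gamma p+\sqrt{\frac{8pw}n}+\frac{4p}n<t.
\]
If $p\ge2$, Lemma~\ref{lem:variance} bounds the probability of this event by $3e^{-p}$. The bound $e^{2-p}$ therefore holds for every value of $p$.

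\emph{Case 2: $X\ge\max\{\Theta,256\}$.} Let $\eta=\max\{\gamma,1/n\}$. Here $K(a,b)\le2t\log X$ and $\Lambda\le2\log X$, so that $\Psi\le2(t/\eta)\log X$. The integer $k=\lfloor t/(4\eta)\rfloor$ satisfies $k\ge t/(8\eta)$ and $1-a-k\gamma-k/n\ge t/2$. Proposition~\ref{prop:resample} gives
\[
\Pi_{n,\gamma}(a,b)\le(2/X)^k\le X^{-k/2}\le e^{-\Psi/32}.
\]

\emph{Case 3: $\Theta\ge\max\{X,256\}$.} Here $\Lambda\le2\log\Theta$, so that $\Psi\le2(t/\gamma)\log\Theta$. We claim that $\Psi\le6nt$ as well. If $X\le1$, this follows from $K(a,b)\le2t$. If $X>1$, then $1=a+t+(1-b)\le3t$, and
\[
\Psi\le\frac{2t}\gamma\,\Theta\le2n\le6nt.
\]
Since $b\ge t$, Proposition~\ref{prop:small} now gives $\Pi_{n,\gamma}(a,b)\le4e^{-\Psi/192}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Let $k=\lfloor b/\gamma\rfloor$, so that $k\gamma<b<(k+1)\gamma$. If $n\ge2k$, Proposition~\ref{prop:leave} with $\kappa=h=1$ and $\rho=b-k\gamma$ gives
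\[
\Pis_{n,\gamma}(a,b)\le\left(\frac{a+k/n}{b-k\gamma}\right)^k.
\]
If $n<2k$, the trivial bound $1\le(2k)^k(a+1/n)^k$ suffices.

For the lower bound, apply Proposition~\ref{prop:example} with $u_0=0$ and $u_1=h=\min\{1,(k+1)\gamma\}$. Then $\lceil h/\gamma\rceil-1=k$, the number $\omega$ depends only on $b$ and $\gamma$, and $r+1\ge\max\{1,na\}\ge(1+na)/2$. Since $a+1/n\le2$, inequality \eqref{eq:example-product} yields
\[
\Pis_{n,\gamma}(a,b)\ge\frac1e\left(1+\frac{2\omega}{a+1/n}\right)^{-k}\ge\frac1e\left(\frac{a+1/n}{2(1+\omega)}\right)^k.
\]

(ii) Write $D=(b/\gamma)\log\vartheta$, and fix $\varepsilon\in(0,1/4)$. With $u_0=0$ and $u_1=(1+\varepsilon)b$, inequality \eqref{eq:example-log} gives
\[
\log\frac1{\Pis_{n,\gamma}(a,b)}\le1+(1+\varepsilon)\frac b\gamma\log\left[\frac{2e}\varepsilon(1+2\vartheta)\right]=(1+\varepsilon+o(1))D.
\]
In the other direction, apply \eqref{eq:split} with $\kappa=1$ and
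\[
h=b\vartheta^\varepsilon,\qquad\rho_1=\rho_2=\varepsilon b,\qquad k_1=\left\lfloor\frac{(1-2\varepsilon)b}\gamma\right\rfloor,\qquad k_2=\left\lfloor\min\left\{\frac h\gamma,\frac{\varepsilon nb}6\right\}\right\rfloor.
\]
We have $k_1\gamma+\rho_1+\rho_2\le b$ and $k_1\le n/\vartheta$, so these choices are eventually admissible. The base of the first power is at most $2\vartheta^{\varepsilon-1}/\varepsilon$. The base of the second is at most $1/(\varepsilon\vartheta)+1/6$, which is eventually less than $1/e$. Moreover, $k_2/D\to\infty$, because both $\vartheta^\varepsilon/\log\vartheta$ and $n\gamma/\log\vartheta$ tend to infinity. Consequently,
\[
\log\frac1{\Pis_{n,\gamma}(a,b)}\ge\bigl((1-2\varepsilon)(1-\varepsilon)-o(1)\bigr)D.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

The upper bounds in Theorem~\ref{thm:exact} use symmetry only through property (b) in the proof of Proposition~\ref{prop:leave}. For algorithms that depend on the order of the sample, the choice $\kappa=2$ gives the upper bound in (i) with exponent $\lfloor b/(2\gamma)\rfloor$. We do not know the exact exponent for this larger class. Theorem~\ref{thm:main} and the corollary below do not require symmetry.

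\section{Generalization Bounds at a Given Training Error}\label{sec:confidence}

We now prove \eqref{eq:intro-main} and its optimality for losses $0\le\ell\le L$. The bound uses the observed training error, so no level has to be fixed in advance. For $\delta\in(0,1)$, let $p=\log(e^2/\delta)$ and
\[
\theta(a)=\min\left\{\frac{\gamma p}a,\frac np\right\},\qquad\Delta(a)=\gamma+\frac{\gamma p}{\log(e+\theta(a))}+\sqrt{\frac{Lap}n}+\frac{Lp}n.
\]

\begin{corollary}\label{cor:confidence}
There are universal constants $c,C,\delta_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\gamma$-uniformly stable algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R\le\Remp+C\Delta(\Remp).
\]
\item[(ii)] For all $n\ge1$, $\gamma>0$, $0<\delta\le\delta_0$, and $0\le a\le L/2$, there is a learning problem with a symmetric $\gamma$-uniformly stable algorithm such that
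\[
\Pp\bigl\{\Remp\le a,\ R\ge a+c\min\{L,\Delta(a)\}\bigr\}>\delta.
\]
\end{enumerate}
\end{corollary}

In particular, let $U$ be any nondecreasing function such that $R\le U(\Remp)$ holds with probability at least $1-\delta$ for all $\gamma$-uniformly stable algorithms. If $\delta\le\delta_0$, part (ii) forces $U(a)\ge a+c\min\{L,\Delta(a)\}$ on the whole interval $[0,L/2]$.

\begin{proof}
Dividing the loss by $L$, we may assume $L=1$.

(i) Let $j(S)=\lfloor\min\{p,\log\theta(\Remp)\}\rfloor$. If $n\gamma\le1$ or $j(S)<12$, then $\gamma p\lesssim\Delta(\Remp)$, and the claim holds on the event of Lemma~\ref{lem:variance}. That event fails with probability at most $3e^{-p}$.

Suppose that $n\gamma>1$. For each integer $j$ with $12\le j\le\min\{p,\log(n/p)\}$, put
\[
a_j=\gamma pe^{-j},\qquad t_j=128\left(\frac{\gamma p}j+\frac pn\right).
\]
Then $4\gamma\le t_j\le256\gamma p$, and
\[
\min\left\{\frac{t_j}{a_j},\frac{n\gamma}{t_j}\right\}\ge\min\left\{\frac{128e^j}j,\frac{e^j}{256}\right\}\ge e^{j/2}\ge256.
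\]
Proposition~\ref{prop:small} gives $\Pp\{\Remp\le a_j,\ R\ge t_j\}\le4e^{-2p}$. There are at most $p$ values of $j$, so the union of these events has probability at most $4pe^{-2p}\le2e^{-p}$.

Consider a sample outside this union with $j=j(S)\ge12$. This $j$ is one of the integers above and $\Remp\le a_j$, so $R<t_j$. Since $\min\{p,\log(e+\theta(\Remp))\}\le j+2\le2j$, we have $t_j\lesssim\Delta(\Remp)$. The total failure probability is at most $5e^{-p}\le\delta$.

(ii) Let $\lambda=\log(e+\theta(a))$, and write $\Delta(a)=D_1+D_2+D_3$ with
\[
D_1=\gamma,\qquad D_2=\frac{\gamma p}\lambda,\qquad D_3=\sqrt{\frac{ap}n}+\frac pn.
\]
One of the $D_i$ is at least $\Delta(a)/3$. It therefore suffices to prove $\Pis_{n,\gamma}(a,a+t)>\delta$ for $t=c_0\min\{1,D_i\}$ and $i=1,2,3$, where $c_0\le1/4$ is a small universal constant. In each case $b=a+t\le3/4$ and $X\le1$.

For $i=1$, the default choice of levels in Proposition~\ref{prop:example} has $h\le3t\le\gamma$. Hence $k=0$, and the probability is at least $1/e$.

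For $i=2$, let $x=t/(\gamma p)\le c_0/\lambda$. Then $\Theta\le\theta(a)/x$, so that $\Lambda\le2\lambda+\log(1/x)$. Using $x\log(1/x)\le\sqrt x$, we obtain $t\Lambda/\gamma\le(2c_0+\sqrt{c_0})p$. By \eqref{eq:example-default}, the probability is at least $\exp(-1-18(2c_0+\sqrt{c_0})p)$.

For $i=3$, let $a'=\lfloor na\rfloor/n$, so that $(a-a')^2\le a/n$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
n\kl(a'\|b)\le\frac{n(b-a')^2}{b(1-b)}\le\frac{8nt^2}b+8\le8n\min\left\{t,\frac{t^2}a\right\}+8\le16c_0p+8,
\]
where the last step uses $t\le2c_0\max\{p/n,\sqrt{ap/n}\}$. By Lemma~\ref{lem:binomial}, the probability is at least $\frac14\exp(-16-32c_0p)$.

If $c_0$ is small enough, all three probabilities are at least $\frac14e^{-16-p/2}$. This exceeds $\delta=e^{2-p}$ once $\delta$ is below a universal constant.
\end{proof}

\newpage
\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:kl}}
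\begin{proof}
Differentiating in the second argument shows that
\[
\kl(a\|b)=\int_a^b\frac{x-a}x\,\mathrm dx+\int_a^b\frac{x-a}{1-x}\,\mathrm dx.
\]
The first integrand lies between $(x-a)/b$ and $t/b$, so the first integral lies between $t^2/(2b)$ and $t^2/b$. Let $H=\int_a^b(1-x)^{-1}\,\mathrm dx=\log(1+t/(1-b))$. The second integral is at most $tH$. Since $x-a$ and $(1-x)^{-1}$ are both increasing, Chebyshev's integral inequality shows that it is at least $tH/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:binomial}}
\begin{proof}
We have $R=b$, and the event $\Remp\le a$ is the event $\sum_iZ_i\le na'$. Let $\mu$ and $\nu$ be its probabilities under $\operatorname{Bernoulli}(b)^{\otimes n}$ and $\operatorname{Bernoulli}(a')^{\otimes n}$, respectively. When the mean of a binomial distribution is an integer, it is also a median \cite{kb1980}. Hence $\nu\ge1/2$. The data processing inequality gives
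\[
n\kl(a'\|b)\ge\kl(\nu\|\mu)\ge\nu\log\frac1\mu-\log2\ge\frac12\log\frac1\mu-\log2,
\]
which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}
\begin{proof}
We use the decomposition of \cite[Lemma~7]{bkz2020} and \cite{kz2021}. Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy $Z'_i$, and put
\[
\bar f=\E f_S,\qquad g_i=\E_{Z'_i}\bigl[Pf_{S^{(i)}}-f_{S^{(i)}}(Z_i)\bigr],\qquad h_i=g_i-\bigl(P\bar f-\bar f(Z_i)\bigr).
\]
We have $\E[g_i\mid Z_{-i}]=0$ and $\E[g_i\mid Z_i]=P\bar f-\bar f(Z_i)$. Thus the $h_i$ satisfy the hypotheses of \eqref{eq:nn} with $\beta=2\gamma$. Stability also gives $\abs{R-f_S(Z_i)-g_i}\le2\gamma$. Writing $G=R-\Remp$, we obtain
\[
G\le2\gamma+\frac1n\sum_{i=1}^nh_i+\frac1n\sum_{i=1}^n\bigl(P\bar f-\bar f(Z_i)\bigr).
\]

Let $\sigma(\cdot)$ denote the standard deviation under $P$. It is a seminorm dominated by $\norm\cdot_\infty$. Hence $\sigma(\bar f)\le\E\sigma(f_S)$, and replacing one entry of $S$ changes $\sigma(f_S)$ by at most $\gamma$. Each of the following inequalities fails with probability at most $e^{-p}$:
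\begin{gather*}
\frac1n\sum_{i=1}^nh_i\le32e\gamma p,\qquad
\frac1n\sum_{i=1}^n\bigl(P\bar f-\bar f(Z_i)\bigr)\le\sigma(\bar f)\sqrt{\frac{2p}n}+\frac pn,\\
\E\sigma(f_S)\le\sigma(f_S)+\gamma\sqrt{\frac{np}2}.
\end{gather*}
The first follows from \eqref{eq:nn} and Markov's inequality. The second and third are the inequalities of Bernstein and McDiarmid; see \cite{blm2013}. When all three hold,
\[
G\le90\gamma p+\sigma(f_S)\sqrt{\frac{2p}n}+\frac pn.
\]
We may assume $G\ge0$. Since $0\le f_S\le1$, we have $\sigma(f_S)^2\le R(1-R)\le v+G$, where $v=\min\{\Remp,1-R\}$. Therefore
\[
\sigma(f_S)\sqrt{\frac{2p}n}\le\sqrt{\frac{2pv}n}+\frac G2+\frac pn,
\]
and rearranging proves the lemma.
\end{proof}

\end{document}
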